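# The Exact Global Gain Threshold for Size-Structured Transport with Endogenous Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a size-structured transport equation with constant inflow and stationary harvesting, whose $C^2$ growth and mortality rates depend on the output $E=\int\chi x\,dl$. The weight $\chi\ge0$ is Lipschitz. Yu and Wang showed that an equilibrium is locally stable if its total gain $G_0$ is less than one. We determine when a bound $G_0\le G$ at every frozen feedback level forces global convergence.

For a fixed weight, it does so for all such models if and only if $G<1$ and $G\,K(\chi)\le1$. Here $K(\chi)$ is the least constant such that $\chi(l)+\int_l^{l_m}(\chi')_+\le K\chi(l)$ for all $l$. For nondecreasing weights the threshold is $\chi(l_0)/\chi(l_m)$. Convergence follows from a dissipation inequality for the total variation of $E$. For every weight with $K(\chi)>1$ and every $G>1/K(\chi)$, we construct a smooth model with gain below $G$ in which crowding only slows growth, and a periodic orbit coexists with the unique, locally stable equilibrium.

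## 1 Introduction

Consider a population with density $x(t,l)\ge0$ on the size interval $\Omega=[l_0,l_m]\subset(0,\infty)$, governed by

$$
\partial_tx+\partial_l\big(g(E(t),l)x\big)=-\big(\mu(E(t),l)+u(l)\big)x,\qquad g(E(t),l_0)\,x(t,l_0)=p, \tag{1.1}
$$

$$
E(t)=\int_\Omega\chi(l)x(t,l)\,dl,\qquad x(0,\cdot)=x_0. \tag{1.2}
$$

Freezing $E$ gives a stationary profile $x_E$ and a closure map $\Phi(E)=\int_\Omega\chi x_E\,dl$. Equilibria correspond to solutions of $E^*=\Phi(E^*)$.

Yu and Wang [1] attach to an equilibrium a total gain $G_0$, which bounds the characteristic function of the linearization on the closed right half-plane. Their stability criterion is $G_0<1$ [1, Theorems 4.17 and 4.18]. The same formula defines $G_0(E)$ at every level $E$, and $|\Phi'(E)|\le G_0(E)$. The condition

$$
\sup_{E\ge0}G_0(E)\le G<1 \tag{1.3}
$$

therefore makes $\Phi$ a contraction and makes every frozen linearization stable. It is the natural candidate for a global version of their criterion.

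We show that the truth of this global version depends on one number determined by the weight. Put

$$
\bar\chi(l):=\chi(l)+\int_l^{l_m}(\chi'(\xi))_+\,d\xi,\qquad K(\chi):=\inf\{K:\bar\chi\le K\chi\text{ on }\Omega\}\in[1,\infty]. \tag{1.4}
$$

Fix a Lipschitz weight $\chi\ge0$, $\chi\not\equiv0$, and $G\in(0,1)$. Then (1.3) forces global convergence in all models with $C^2$ vital rates if and only if

$$
G\,K(\chi)\le1. \tag{1.5}
$$

Three cases illustrate the range of the answer.

- For the total population $\chi\equiv1$, and for every nonincreasing weight, (1.3) suffices.
- For the biomass weight $\chi(l)=l^3$, the largest admissible bound is exactly $G=(l_0/l_m)^3$.
- If $\chi(l_0)=0$, no positive bound suffices.

The examples that prove necessity in (1.5) have no natural mortality and a single harvest window, and their only feedback is a growth rate that is nonincreasing in $E$. Their equilibrium has gain zero and absorbs nearby solutions in finite time. They nevertheless have a periodic orbit, and an open set of initial data whose solutions never converge.

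Section 2 discusses earlier work and Section 3 fixes the setting. The results are stated in Section 4 and proved in Section 5. Section 6 describes their limits, and the appendix records two standard transport facts.

## 2 Literature Review

Structured population models with an environmental feedback variable go back to [3, 4]. Well-posedness with nonlinear growth rates is treated in [5, 6], and stability analysis through characteristic equations in [7]. Farkas [8] studied linear stability and bistability under a constant external inflow. The closest work is that of Yu and Wang [1], from which we take the model, the gain $G_0$ and the well-posedness theorem. Their stability results are local. The companion paper [2] treats $L^1$ well-posedness and optimal stationary harvesting for the same system.

Whether stability of all frozen linearizations implies global stability is the question of Kalman [9] and of Markus and Yamabe [10]. In finite dimensions the general answer is negative [11, 12]; see [13] for a survey. Those counterexamples do not lie in the class (1.1). The small-gain theorem [14] gives global conclusions, but it requires the gain of the nonlinear input–output map, whereas $G_0$ is computed from constant inputs. The static characteristic suffices for monotone systems [15], but growth feedback need not preserve order. For the related elapsed-time neuron equation, convergence under weak coupling and periodic solutions at stronger coupling were obtained in [16].

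Several known ideas enter our proofs. In models with space-limited recruitment, it has been understood since [17] that oscillations are favoured when a cohort's contribution to crowding increases with age. Cohort cycles driven by competition are familiar in ecology [18], and our periodic orbit is of this type. Dividing a solution by a stationary profile is the starting point of the relative entropy method [19]. Bounding a total variation by a potential for future variation is the idea behind Glimm's functional [20].

The contributions of this paper are a global convergence criterion that needs no sign condition on the feedback, and a matching construction for every weight. We know of no earlier exact threshold of this kind for a structured population model.

## 3 Model

### 3.1 Standing assumptions and solutions

**Assumption 3.1.** The weight $\chi$ is Lipschitz on $\Omega$, nonnegative and not identically zero. A *model* is a quadruple $(g,\mu,u,p)$ with

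$$
g,\mu\in C^2([0,\infty)\times\Omega),\qquad g>0,\quad\mu\ge0,\qquad 0\le u\in W^{1,\infty}(\Omega),\qquad p\in(0,\infty).
$$

Initial data are nonnegative functions of bounded variation.

Write $c:=\mu+u$ and $\langle\zeta,z\rangle:=\int_\Omega\zeta z\,dl$. Assumption 3.1 implies the hypotheses of [1, Theorems 4.1 and 4.4]. These theorems give a unique nonnegative weak solution of (1.1)–(1.2) on every interval $[0,T]$. Its output is Lipschitz on $[0,T]$, and $x(t,\cdot)$ has bounded variation. The density is obtained by integration along the characteristics

$$
\partial_sX(s;t,l)=g(E(s),X(s;t,l)),\qquad X(t;t,l)=l.
$$

**Definition 3.2.** A model is *globally convergent* if it has an equilibrium $x^*$ such that $\|x(t)-x^*\|_{L^1}\to0$ for every solution. It is *growth-limited* if $\mu\equiv0$, the functions $g$ and $u$ are $C^\infty$, $\partial_Eg\le0$, and $0<\inf g\le\sup g<\infty$.

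### 3.2 Stationary profiles and total gain

The frozen stationary profile is

$$
x_E(l)=\frac{p\,\Pi_E(l)}{g(E,l)},\qquad \Pi_E(l):=\exp\Big[-\int_{l_0}^l\frac{c(E,\xi)}{g(E,\xi)}\,d\xi\Big].
$$

Define its logarithmic sensitivity and the accumulated variation of that sensitivity by

$$
r(E,l):=\partial_E\log x_E(l),\qquad V(E,l):=|r(E,l_0)|+\int_{l_0}^l|\partial_\xi r(E,\xi)|\,d\xi.
$$

Both are continuous. The functions $V\pm r$ are nonnegative and nondecreasing in $l$. Set

$$
\Phi(E):=\langle\chi,x_E\rangle,\qquad G_0(E):=\langle\chi,x_EV(E,\cdot)\rangle. \tag{3.1}
$$

Since $\Phi'=\langle\chi,x_Er\rangle$, we have $|\Phi'|\le G_0$.

This is the gain of [1, Lemma 4.14]. There it is written as

$$
\int_\Omega\frac{\chi\,\Pi_E}{g}\Big[|a_0|+\int_{l_0}^l\frac{|\sigma_{\rm int}|}{\Pi_E}\,d\xi\Big]dl,
$$

where $-a_0$ and $\sigma_{\rm int}$ are the inflow and the source in the equation for $\partial_Ex_E$. Substituting $\partial_Ex_E=rx_E$ gives $a_0=-p\,r(E,l_0)$ and $\sigma_{\rm int}=p\,\Pi_E\,\partial_lr$, which yields (3.1).

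### 3.3 The majorant of the weight

The function $\bar\chi$ in (1.4) satisfies $\bar\chi'=-(\chi')_-$. Hence

$$
\bar\chi\ \text{ and }\ \bar\chi-\chi\ \text{ are nonnegative and nonincreasing.} \tag{3.2}
$$

The value $\bar\chi(l)$ is the total decrease in $E$ that one individual of size $l$ can still cause, including the decrease when it exits. We have $K(\chi)=1$ exactly when $\chi$ is nonincreasing. If $\chi$ is nondecreasing, then $\bar\chi\equiv\chi(l_m)$ and $K(\chi)=\chi(l_m)/\chi(l_0)$. We use the conventions $\inf\varnothing=\infty$ and $1/\infty=0$.

Replacing $\chi$ by $\bar\chi$ in (3.1) defines

$$
\bar\Phi(E):=\langle\bar\chi,x_E\rangle,\qquad \bar G(E):=\langle\bar\chi,x_EV(E,\cdot)\rangle.
$$

Then $\Phi\le\bar\Phi$, $G_0\le\bar G$ and $|\bar\Phi'|\le\bar G$.

## 4 Main Results

Assumption 3.1 is in force throughout.

### 4.1 The exact threshold

**Theorem 4.1 (Exact global gain threshold).** *Fix $\chi$ and $G>0$. The following are equivalent.*

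1. *$G<1$ and $G\,K(\chi)\le1$.*
2. *Every model with $\sup_{E\ge0}G_0(E)\le G$ is globally convergent.*
3. *Every growth-limited model with $\sup_{E\ge0}G_0(E)\le G$ is globally convergent.*

A known lower bound on mortality can be absorbed into the weight.

**Corollary 4.2 (Prescribed minimal hazard).** *Let $0\le\nu\in C^2(\Omega)$. Within the class of models satisfying $\mu\ge\nu g$, statements 1 and 2 remain equivalent after $K(\chi)$ is replaced by $K\big(\chi\exp[-\int_{l_0}^{\,\cdot}\nu]\big)$.*

### 4.2 Dissipation of variation and global convergence

**Proposition 4.3 (Dissipation inequality).** *Every solution has a decomposition $x=y+h$, with $0\le y(t,\cdot)\le x_{E(t)}$, $h\ge0$ and $h(0,\cdot)=x_0$, such that*

$$
\mathcal W(t):=2\langle\bar\chi,h(t)\rangle-E(t)+\bar\Phi(E(t))
$$

*is locally Lipschitz and satisfies*

$$
\mathcal W\ge\max\{0,\,E-\Phi(E)\},\qquad \dot{\mathcal W}\le-\big(1-\bar G(E)\big)|\dot E|\quad\text{a.e.} \tag{4.1}
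$$

**Theorem 4.4 (Global convergence).** *Suppose that $\sup_EG_0(E)<1$ and that $\bar G(E)<1$ for every $E\ge0$. Then the equilibrium is unique, and every solution has bounded output and converges to it exponentially in $L^1$.*

*More precisely, let $I$ be the closure of the range of the output. Put $\theta:=\max_I\bar G<1$ and $T_\sharp:=(l_m-l_0)/\min_{I\times\Omega}g$. Then*

$$
\int_{nT_\sharp}^\infty|\dot E|\,dt\le\Big(1-\frac{(1-\theta)^2}{1+\theta}\Big)^n\,\frac{\mathcal W(0)}{1-\theta},\qquad n=0,1,2,\dots \tag{4.2}
$$

### 4.3 Cohort cycles above the threshold

**Theorem 4.5 (Sharpness).** *Suppose that $K(\chi)>1$ and $G>1/K(\chi)$. There is a growth-limited model, in which $\{u>0\}$ is an interval and $\sup_EG_0(E)<G$, with the following properties.*

*(a) The equilibrium $x^*$ is unique and $G_0(E^*)=0$. Every solution that starts sufficiently close to $x^*$ in $L^1$ equals $x^*$ after a finite time.*

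*(b) There is a periodic solution $x^\circ$ with nonconstant output.*

*(c) Every solution that starts sufficiently close to $x^\circ(0,\cdot)$ in $L^1$ satisfies $\liminf_{t\to\infty}E(t)<\limsup_{t\to\infty}E(t)$.*

## 5 Proofs

Along a given path $E(t)$, write

$$
\mathcal B[\zeta,z]:=\int_\Omega(g\zeta'-c\zeta)z\,dl-\zeta(l_m)\,g(E,l_m)\,z(l_m).
$$

By Lemma A.1, this is the part of $\frac d{dt}\langle\zeta,z\rangle$ due to growth, removal and exit.

### 5.1 Proof of the dissipation inequality

*Proof of Proposition 4.3.* We split off a part $y$ of the population whose ratio to the current frozen profile is nonincreasing in size. Inflow and transport of such a part can only raise the output.

**The decomposition.** Put

$$
m^\pm(t,l):=\tfrac12\Big(V(E(t),l)\,|\dot E(t)|\pm r(E(t),l)\,\dot E(t)\Big).
$$

Both functions are nonnegative and nondecreasing in $l$, and $m^+-m^-=r\dot E$. If the backward characteristic through $(t,l)$ meets $l_0$ at a time $t_0>0$, set

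$$
q(t,l):=\exp\Big[-\int_{t_0}^tm^+\big(s,X(s;t,l)\big)\,ds\Big].
$$

Otherwise set $q(t,l):=0$. Increasing $l$ decreases $t_0$ and increases $X(s;t,l)$. Hence $q(t,\cdot)$ is nonincreasing. Also $0\le q\le1$, and $q(t,l_0)=1$ for $t>0$.

Define $y:=q\,x_{E(t)}$ and $h:=x-y$. Since $g\,\partial_l\log x_E=-\partial_lg-c$, along a characteristic issued from $l_0$ we have

$$
\frac d{dt}\log y=r\dot E-\partial_lg-c-m^+=-\partial_lg-c-m^-.
$$

Thus $y$ solves the transport equation with additional mortality $m^-$, inflow $p$ and zero initial datum. It follows that

$$
\partial_th+\partial_l(gh)+ch=m^-y,\qquad h(t,l_0)=0,\qquad h(0,\cdot)=x_0. \tag{5.1}
$$

In particular $h\ge0$. Write $Z:=\langle\bar\chi,h\rangle$. Then $Z\ge0$ and $E\le\Phi(E)+Z$, so

$$
\mathcal W\ge2Z-E+\Phi(E)\ge Z\ge\max\{0,E-\Phi(E)\}.
$$

**Decreases of the output are due to $h$.** The frozen flux $J:=gx_E$ satisfies $J'=-cx_E$ and $J(l_0)=p$. Hence $(g\chi'-c\chi)x_E=(\chi J)'$. Stieltjes integration by parts, with $q(t,l_0)=1$, gives

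$$
\chi(l_0)p+\mathcal B[\chi,y]=(\chi J)(l_0)-(\chi Jq)(l_m)+\int_\Omega(\chi J)'q\,dl=-\int_\Omega\chi J\,d_lq\ge0.
$$

Therefore $\dot E=\chi(l_0)p+\mathcal B[\chi,y]+\mathcal B[\chi,h]\ge\mathcal B[\chi,h]$.

Since $h\ge0$, we have $\mathcal B[\zeta,h]\le0$ for every nonnegative nonincreasing Lipschitz $\zeta$. Applying this to both functions in (3.2) gives

$$
\mathcal B[\bar\chi,h]\le\min\{0,\mathcal B[\chi,h]\}\le\min\{0,\dot E\}=\tfrac12(\dot E-|\dot E|). \tag{5.2}
$$

**Production of $h$.** From $y\le x_E$ and the definition of $m^-$,

$$
\langle\bar\chi,m^-y\rangle\le\tfrac12\big(\bar G(E)|\dot E|-\bar\Phi'(E)\dot E\big). \tag{5.3}
$$

By (5.1) and Lemma A.1, $\dot Z$ is the sum of the left sides of (5.2) and (5.3). Hence

$$
2\dot Z-\dot E+\bar\Phi'(E)\dot E\le-(1-\bar G(E))|\dot E|,
$$

which completes the proof of (4.1). ∎

### 5.2 Proof of global convergence

*Proof of Theorem 4.4.* The map $\Phi$ is a contraction of $[0,\infty)$. It therefore has a unique fixed point $E^*$, and $E-\Phi(E)\to\infty$ as $E\to\infty$. By (4.1), $\mathcal W$ is nonincreasing and $E-\Phi(E)\le\mathcal W(0)$. So the output is bounded, $I$ is a compact interval, and $\theta<1$.

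Set $R(t):=\int_t^\infty|\dot E|$. Integrating (4.1) gives $R(0)\le\mathcal W(0)/(1-\theta)$, so $E(t)$ converges. For $t\ge T_\sharp$ put $D(t):=R(t-T_\sharp)-R(t)$.

The function $v:=x-x_{E(t)}$ has zero inflow and solves

$$
\partial_tv+\partial_l(gv)+cv=-rx_E\dot E.
$$

This source and the source in (5.1) are both bounded in modulus by $x_EV|\dot E|$. Lemma A.1(b), with $\zeta=\bar\chi$ and $\zeta=1$, gives

$$
Z(t)\le\theta D(t),\qquad |E(t)-\Phi(E(t))|\le\langle\bar\chi,|v(t)|\rangle\le\theta D(t),\qquad \|v(t)\|_{L^1}\le CD(t). \tag{5.4}
$$

As $D(t)\to0$, we obtain $E(t)\to E^*\in I$ and $Z(t)\to0$. On $I$ both $|\Phi'|$ and $|\bar\Phi'|$ are at most $\theta$. In particular,

$$
|E(t)-E^*|\le\frac{\theta}{1-\theta}D(t).
$$

Integrating (4.1) over $[t,\infty)$ now yields

$$
(1-\theta)R(t)\le2Z(t)+(1+\theta)|E(t)-E^*|\le\frac{\theta(3-\theta)}{1-\theta}\big(R(t-T_\sharp)-R(t)\big).
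$$

Since $(1-\theta)^2+\theta(3-\theta)=1+\theta$, this rearranges to

$$
R(t)\le\Big(1-\frac{(1-\theta)^2}{1+\theta}\Big)R(t-T_\sharp).
$$

This proves (4.2). Exponential convergence in $L^1$ follows from (5.4) and the Lipschitz continuity of $E\mapsto x_E$ on $I$. ∎

### 5.3 Construction of the coefficients

Sections 5.3–5.5 prove Theorem 4.5. The mechanism is as follows. While crowding is high, slowly growing recruits fill a nursery, and almost all who leave it are removed in a harvest window. When older cohorts lose weight or exit, crowding collapses, and the contents of the nursery cross the window almost unharmed. A zone in which growth ignores crowding then compresses them into a narrow cohort. Successive cohorts occupy successive ascents of $\chi$, so that all the ascents contribute to one oscillation.

**Selection of sizes.** Decreasing $G$ if necessary, assume $1/K(\chi)<G<1$. There is $l_*$ with $G\bar\chi(l_*)>\chi(l_*)$. By the definition of positive variation, there are ordered nonoverlapping intervals $[l_j^-,l_j^+]\subset[l_*,l_m]$, $1\le j\le k$, such that

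$$
A_j:=\chi(l_j^-)<B_j:=\chi(l_j^+),\qquad G\sum_j(B_j-A_j)>(1-G)\chi(l_*).
$$

If $A_1>\chi(l_*)$, replace $l_1^-$ by $l_*$. In either case,

$$
G\sum_j(B_j-A_j)>(1-G)A_1. \tag{5.5}
$$

We make four adjustments, each of which preserves (5.5).

1. If $A_1=0$, move $l_1^-$ to a point of $(l_1^-,l_1^+)$ where $\chi$ is positive and sufficiently small.
2. Split the first interval at an intermediate value of $\chi$, so that $k\ge2$.
3. Shrink the intervals slightly, so that they are disjoint and lie in the interior of $\Omega$.
4. Move each $l_j^-$ to the last point of its interval where $\chi=A_j$. Then $\chi\ge A_j$ on $[l_j^-,l_j^+]$.

Multiplying $\chi$ by a positive constant and dividing $x$ and $p$ by it changes neither $E$ nor $G_0$. We may thus assume $A_1=1$, and we take $p=1$. Put

$$
E_-:=\sum_{j=1}^kA_j,\qquad E_+:=1+\sum_{j=1}^kB_j.
$$

Then (5.5) reads $G(E_+-E_-)>1$.

**Parameters.** Choose $\varepsilon>0$ with

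$$
G(E_+-E_--2\varepsilon)>1,\qquad 3\varepsilon<\min_j(B_j-A_j).
$$

Choose a smooth nondecreasing $f_0:\mathbb R\to[0,1]$ with $\|f_0'\|_\infty<G$ that vanishes exactly on $(-\infty,E_-+\varepsilon]$ and equals $1$ on $[E_+-\varepsilon,\infty)$. Set

$$
f_*:=f_0(E_-+2\varepsilon)\in(0,1],\qquad L:=10+\lceil2/\varepsilon\rceil.
$$

Two small parameters remain. The first, $\eta\in(0,\frac1{10}]$, will be fixed in terms of $\varepsilon$, $k$ and $\|\chi\|_\infty$. The second, $\delta>0$, is chosen last. Put

$$
f:=\delta+(1-\delta)f_0,\qquad \lambda:=10\delta/f_*.
$$

We always assume $k\lambda\le\eta/2$. Note that $f\ge f_0$ and $\delta\le\lambda/10$.

**A new size coordinate.** Define

$$
\xi_1^-=0,\qquad \xi_j^-=(j-1)L+4\quad(2\le j\le k+1),
$$

$$
\xi_1^+=6,\qquad \xi_2^+=L+8,\qquad \xi_j^+=(j-1)L+9\quad(3\le j\le k).
$$

Let $\Xi:=kL+4+\delta$, and for $1\le j\le k$ let

$$
P_j^-:=[\xi_j^-+\delta,\xi_j^+],\qquad P_j^+:=[\xi_j^++\delta,\xi_{j+1}^-],\qquad Q_j:=[\xi_j^-+\delta,\xi_{j+1}^-].
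$$

The intervals $P_1^-,P_1^+,\dots,P_k^-,P_k^+$ are disjoint, ordered and interior to $[0,\Xi]$. Choose a smooth increasing diffeomorphism $\phi:[0,\Xi]\to\Omega$ that maps each $P_j^\pm$ into a neighbourhood of $l_j^\pm$. Take these neighbourhoods so small that $w:=\chi\circ\phi$ satisfies

$$
|w-A_j|\le\delta\ \text{ on }P_j^-,\qquad |w-B_j|\le\delta\ \text{ on }P_j^+,\qquad w\ge A_j-\delta\ \text{ on }Q_j. \tag{5.6}
$$

Set $w:=0$ beyond $\Xi$.

**Vital rates.** Fix a smooth function $U$, independent of $\delta$, with $U=0$ on $(-\infty,1]$, $U'>0$ on $(1,2)$ and $U=1$ on $[2,\infty)$. Let $\beta$ be smooth, zero outside $[2,8]$, equal to $1$ on $[3,8-\delta]$, and monotone on each of the two remaining intervals. Define

$$
g(E,\phi(\xi)):=\frac{\phi'(\xi)}{f(E)}\Big(\frac{f(E)}\delta\Big)^{\beta(\xi)},\qquad u(\phi(\xi)):=\delta^{-1/2}U'(\xi),\qquad \mu:=0. \tag{5.7}
$$

This model is growth-limited. The nursery is $[0,1]$, the harvest window is $(1,2)$, and growth is independent of $E$ on $[3,8-\delta]$.

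From now on densities are taken with respect to $\xi$. This multiplies $x_E$ by $\phi'$ and leaves $r$, $V$ and $G_0$ unchanged.

**Lemma 5.1 (Frozen gain).** *For small $\delta$, the model (5.7) satisfies $\sup_EG_0(E)<G$ and Theorem 4.5(a).*

*Proof.* With $z(\xi):=\delta^{-1/2}U(\xi)$ we have

$$
x_E=f^{1-\beta}\delta^\beta e^{-zf}\le fe^{-zf},\qquad r=\frac{f'}f(1-\beta-zf).
$$

On $[0,1]$, $x_EV=f'$. Since $\beta$ has total variation $2$ and $z$ is monotone, for $\xi>1$ we have

$$
x_EV\le f'\,(3+zf)\,e^{-zf}.
$$

Taylor's formula and $f_0\ge0$ give $(f_0')^2\le2\|f_0''\|_\infty f_0$. Hence $f'\le\min\{1,C\sqrt f\}$, and so $x_EV\le\min\{3,C'z^{-1/2}\}$ for $\xi>1$. The constants are independent of $E$ and $\delta$. Therefore

$$
\sup_EG_0(E)\le\|f_0'\|_\infty\int_0^1w\,d\xi+\|\chi\|_\infty\int_1^{kL+5}\min\big\{3,\,C'\delta^{1/4}U(\xi)^{-1/2}\big\}\,d\xi.
$$

By (5.6) and dominated convergence, the right side tends to $\|f_0'\|_\infty<G$ as $\delta\to0$.

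It follows that $\Phi$ is a contraction, so the equilibrium is unique. On $[0,E_-+\varepsilon]$ the coefficients do not depend on $E$, and $\Phi\le\delta\,\Xi\|\chi\|_\infty<1\le E_-$. Thus $E^*<E_-$ and $G_0(E^*)=0$.

Suppose $\|x_0-x^*\|_{L^1}\le\varepsilon/\|\chi\|_\infty$. By $L^1$ contraction, the solution with coefficients frozen at $E^*$ has output at most $E^*+\varepsilon$. It is therefore the closed-loop solution, and it equals $x^*$ once the initial population has left. ∎

### 5.4 Proof that the cycle reproduces itself

Introduce the time $s$ by $ds=dt/f(E)$. Regard $E$ as a function of $s$, and write $F(s):=f(E(s))\in[\delta,1]$. The equation becomes

$$
\partial_sx+\partial_\xi(\gamma x)=-\delta^{-1/2}U'(\xi)F(s)\,x,\qquad x(s,0)=F(s),\qquad \gamma:=\big(F(s)/\delta\big)^{\beta(\xi)}. \tag{5.8}
$$

The speed satisfies $1\le\gamma\le F/\delta$. It equals $1$ outside $[2,8]$, and it equals $1$ everywhere when $F=\delta$. On $[3,8-\delta]$ it equals $F/\delta$.

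Let $Y(s;b)$ be the position of an individual born at time $b$, continued at unit speed beyond $\Xi$. Position equals age up to age $2$. Hence

$$
E(s)=\int_{s-\Xi}^sw(Y(s;b))\,n(s;b)\,db, \tag{5.9}
$$

where

$$
n(s;b):=F(b)\exp\Big[-\delta^{-1/2}\int_0^{s-b}U'(a)F(b+a)\,da\Big]\le1.
$$

Any Lipschitz input $F$ with values in $[\delta,1]$, prescribed on $[s-\Xi,s]$, determines through (5.8) a positive Lipschitz state at time $s$. This state is bounded by $\exp(\Xi\sup|\partial_\xi\gamma|)$, and so by a constant independent of $F$. By Lemma A.1, there is then $\Lambda\ge1/\delta$, independent of $F$, such that $f(E(\cdot))$ is $\Lambda$-Lipschitz whenever $E$ is given by (5.9).

**Admissible histories.** For $0\le j\le k$, say that *cycle $j$ is regular* if

$$
\begin{aligned}
F(s-jL)&\ge f_* &&\text{for }s\in[0,\,L-5],\\
F(s-jL)&=1 &&\text{for }s\in[L-5,\,L-4-\eta-j\lambda],\\
F(s-jL)&=\delta &&\text{for }s\in[L-4+\eta,\,L-j\lambda].
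\end{aligned} \tag{5.10}
$$

Let $\mathcal S$ be the set of $\Lambda$-Lipschitz functions $F:[-kL,L-5]\to[\delta,1]$ for which cycles $1,\dots,k$ are regular and

$$
F\ge f_*\ \text{ on }[0,L-5],\qquad F=1\ \text{ on }[L-6,L-5],\qquad \int_{-\lambda}^0F\,ds\le\tfrac52\delta. \tag{5.11}
$$

This set is convex and compact in the uniform norm. It is nonempty: take the $L$-periodic function equal to $1$ on $[0,L-4-\eta]$, equal to $\delta$ on $[L-4+\eta,L-\delta]$, and linear in between.

Since $L-5-\Xi\ge-kL$, each $F\in\mathcal S$ determines a state at time $L-5$. Solve the closed-loop problem from that state, and extend $F$ by $F(s):=f(E(s))$ for $s>L-5$. Formula (5.9) then holds for all $s\ge L-5$. Define $\tau=\tau(F)>L$ by

$$
\int_L^\tau F\,ds=\tfrac94\delta. \tag{5.12}
$$

**Lemma 5.2 (One cycle).** *If $\eta$ and then $\delta$ are small enough, every $F\in\mathcal S$ satisfies $\tau<L+\lambda$ and*

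$$
\begin{aligned}
E&>E_+-\varepsilon &&\text{on }[L-5,\,L-4-\eta]\cup[2L-6,\,2L-4-\eta],\\
E&<E_-+\varepsilon &&\text{on }[L-4+\eta,\,L],\\
E&>E_-+2\varepsilon &&\text{on }[\tau,\,2L-4-\eta].
\end{aligned} \tag{5.13}
$$

*Proof.* We write $O(\eta)$ for a quantity bounded by $C\eta$ once $\delta$ is small enough, where $C$ depends only on $k$ and $\|\chi\|_\infty$. Finitely many such bounds occur below. We fix $\eta$ so that each is smaller than $\varepsilon/2$.

We first prove three statements:

- (I) $E>E_+-\varepsilon$ on $[L-5,L-4-\eta]$;
- (II) $E<E_-+\varepsilon$ on $[L-4+\eta,L]$;
- (III) $E>E_-+2\varepsilon$ on $[L+1,2L-4-\eta]$.

They imply $F=1$, $F=\delta$ and $F\ge f_*$ on the respective intervals. The set of times at which one of them fails is closed. It is thus enough to fix $s\in[L-5,2L-4-\eta]$, assume them at all earlier times, and prove them at $s$.

**Step 1: the cohorts.** For $0\le j\le k$, *cohort $j$* consists of the individuals born during

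$$
C_j:=[L-5+2\eta,\,L-4-2\eta]-jL.
$$

They are born while $F=1$ and cross the harvest window while $F=\delta$. Hence

$$
e^{-\sqrt\delta}\le n(s;b)\le1\qquad(b\in C_j,\ b<s). \tag{5.14}
$$

For cohort $0$, position equals age until time $L$.

Let $j\ge1$ and $s_j:=-(j-1)L$. For cohort $j$, position equals age until time $s_j-j\lambda$, when the cohort lies in $[4,5]$. During $[s_j,s_j+L-5]$ we have $F\ge f_*$. The speed is then at least $f_*/\delta$ on $[4,8-\delta]$, and at least $1$ on $[8-\delta,8]$. Since $4\delta/f_*+\delta\le\lambda/2$, each member passes $\xi=8$ during $[s_j-j\lambda,s_j+\lambda/2]$.

For $j=1$, the integral condition in (5.11) keeps the cohort in $\{\xi\le\frac{15}2\}$ up to time $0$. Its members therefore pass $\xi=8$ during $[0,\lambda/2]$. The speed is one beyond that point, so

$$
Y(s;b)-\big(s+8+(j-1)L\big)\in
\begin{cases}
[-\lambda/2,\,0],& b\in C_1,\ j=1,\\
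[-\lambda/2,\,j\lambda],& b\in C_j,\ 2\le j\le k.
\end{cases} \tag{5.15}
$$

**Step 2: all other individuals.** We claim that

$$
E(s)=\int_{[s-1,s]\setminus C_0}F(b)\,db+\sum_{j=0}^k\int_{C_j\cap(-\infty,s]}w(Y(s;b))\,db+O(\eta). \tag{5.16}
$$

The cohorts give the sum, by (5.14). The other individuals of age at most $1$ give the first integral, because they have not been harvested and $|w-1|\le\delta$ on $[\delta,1]$. Those with age in $[1,1+\eta]$ contribute $O(\eta)$.

Write each remaining birth time as $b=b'-jL$, with $b'\in[0,L)$ and $-1\le j\le k$. There are three cases.

- If $b'\in[0,L-5-3\eta]$, then $F(b+a)\ge f_*$ for $a\in[1,1+\eta]$. This follows from (5.10), (5.11), and (I) and (III) at earlier times. Hence $n(s;b)\le\exp[-\delta^{-1/2}f_*U(1+\eta)]$.
- If $b'\in[L-4+\eta,L-\eta]$, then $n(s;b)\le F(b)=\delta$.
- The other birth times outside the cohorts have measure at most $9\eta$ for each $j$.

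The first two contributions tend to zero with $\delta$, uniformly in $F$ and $s$. The third is $O(\eta)$. This proves (5.16).

**Step 3: the high phase.** Let $s\in[L-5,L-4-\eta]$. Then $F=1$ on $[s-1,s)$, and the members of cohort $0$ born so far have age at most $1$. The first integral in (5.16) and the term $j=0$ therefore add up to $1+O(\eta)$.

By (5.15), cohort $j\ge1$ lies in $jL+[3-\lambda/2,\,4-\eta/2]\subset P_j^+$. Since $|C_j|=1-4\eta$, we get $E(s)=E_++O(\eta)$. This is (I).

**Step 4: the low phase.** Let $s\in[L-4+\eta,L]$. The first integral in (5.16) is $O(\eta)$, since $F=\delta$ on its domain outside a set of measure at most $4\eta$. Cohort $0$ lies in $[3\eta,5]\subset P_1^-$. By (5.15):

- cohort $1$ lies in $[L+4+\eta-\lambda/2,\,L+8]\subset P_2^-$;
- cohort $j$ lies in $jL+[4+\eta-\lambda/2,\,8+j\lambda]\subset P_{j+1}^-$ for $2\le j<k$;
- cohort $k$ lies beyond $\Xi$.

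Thus $E(s)=E_-+O(\eta)$. This is (II).

**Step 5: the ascent.** Let $s\in[L,2L-4-\eta]$. Cohort $0$ lies in $[4,5]$ at time $L$ and has unit speed beyond $\xi=8$. At time $s$ it therefore lies in $[4,L+4]\subset Q_1$. By (5.15), cohort $j-1$ lies in $Q_j$ for $2\le j\le k$.

Let $\mathcal A(s)$ be the set of $j\in\{1,\dots,k\}$ for which cohort $j-1$ lies entirely in $P_j^+$. From (5.6) and (5.16),

$$
E(s)\ge E_-+\sum_{j\in\mathcal A(s)}(B_j-A_j)+\int_{s-1}^sF(b)\,db-\frac\varepsilon2. \tag{5.17}
$$

In particular, $E(s)>E_-+2\varepsilon$ whenever $\mathcal A(s)$ is nonempty. By (5.15) and $\delta\le\lambda/10$, we have $2\in\mathcal A(s)$ for $s\ge L+\frac35\lambda$. This proves (III).

Statements (I)–(III) are now established, so (5.17) holds on all of $[L,2L-4-\eta]$.

**Step 6: the return time.** We have just seen that $F\ge f_*$ on $[L+\frac35\lambda,2L-4-\eta]$. By (5.12),

$$
\tau\le L+\tfrac35\lambda+\frac{9\delta}{4f_*}<L+\lambda.
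$$

During $[L,\tau]$, cohort $0$ moves at speed $F/\delta$ from $[4,5]$ into $[\frac{25}4,\frac{29}4]\subset P_1^+$. Hence $1\in\mathcal A(s)$ for $s\in[\tau,2L-4-\eta]$. This proves the last line of (5.13).

**Step 7: refilling the nursery.** For $s\in[L+2,2L-4-\eta]$, Step 6 and (5.15) give $\mathcal A(s)=\{1,\dots,k\}$. Then (5.17) becomes

$$
E(s)\ge E_+-\int_{s-1}^s(1-F)\,db-\frac\varepsilon2. \tag{5.18}
$$

Since $f'\le1$, we have $1-f(E)\le(E_+-\varepsilon-E)_+$. Thus

$$
1-F(s)\le\Big(\int_{s-1}^s(1-F)\,db-\frac\varepsilon2\Big)_+.
$$

By induction on $i\ge0$, $1-F\le(1-i\varepsilon/2)_+$ on $[L+1+i,2L-4-\eta]$. Taking $i=\lceil2/\varepsilon\rceil$ gives $F=1$ on $[2L-9,2L-4-\eta]$. Now (5.18) gives $E>E_+-\varepsilon$ on $[2L-6,2L-4-\eta]$, which completes (5.13). ∎

### 5.5 Proof of the periodic orbit theorem

*Proof of Theorem 4.5.* Fix $\eta$ and $\delta$ so that Lemmas 5.1 and 5.2 hold. Lemma 5.1 gives the gain bound and part (a).

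**Part (b).** Define the return map

$$
(\mathcal PF)(s):=F(s+\tau(F)),\qquad s\in[-kL,L-5].
$$

We check that $\mathcal P$ maps $\mathcal S$ into itself. By (5.13), $f(E(L-5))=1=F(L-5)$. The extension of $F$ is therefore continuous and $\Lambda$-Lipschitz. By (5.11) and (5.13), its cycle $0$ is regular. For $1\le j\le k$,

$$
(\mathcal PF)(s-jL)=F\big(s+(\tau-L)-(j-1)L\big),\qquad 0<\tau-L<\lambda.
$$

So regularity of cycle $j-1$ for $F$ implies regularity of cycle $j$ for $\mathcal PF$. The first two conditions in (5.11) for $\mathcal PF$ follow from (5.13). For the third, (5.12) and $F=\delta$ on $[\tau-\lambda,L]$ give

$$
\int_{\tau-\lambda}^\tau F\,ds\le\lambda\delta+\tfrac94\delta<\tfrac52\delta. \tag{5.19}
$$

The map $\mathcal P$ is continuous. Indeed, if histories converge uniformly, their states at time $L-5$ converge pointwise and boundedly, by the characteristic formula. By Lemma A.2, the outputs converge locally uniformly in $t$, and hence also in $s$. The times $\tau$ converge because $F\ge\delta$ in (5.12).

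By Schauder's theorem, $\mathcal P$ has a fixed point $F^\circ\in\mathcal S$. Its states at times $L-5$ and $L-5+\tau$ coincide. By uniqueness, the solution $x^\circ$ starting from this state is periodic. Its output $E^\circ$ is nonconstant by (5.13), since $E_+-E_->2\varepsilon$.

**Part (c).** Extend $E^\circ$ to all $s\in\mathbb R$ with period $\tau$. Then $F^\circ=f(E^\circ)$ also on $[-kL,L-5]$, and

$$
E^\circ(s-jL)=E^\circ\big(s+j(\tau-L)\big),\qquad 0\le j(\tau-L)\le j\lambda.
$$

Combining this with (5.13) and periodicity shows that every pointwise condition in (5.10) and (5.11) comes from a strict inequality on a compact interval. Namely, $E^\circ>E_-+2\varepsilon$ where $F\ge f_*$ is required, $E^\circ>E_+-\varepsilon$ where $F=1$ is required, and $E^\circ<E_-+\varepsilon$ where $F=\delta$ is required. The integral condition is strict by (5.19).

Choose an integer $N$ with $N\tau-kL>L-5+\Xi$. Start a solution at $s=L-5$ from a datum close to the initial state of $x^\circ$ in $L^1$. By Lemma A.2, its output is uniformly close to $E^\circ$ on $N\tau+[-kL,L-5]$. On this interval the initial population has left, so $f(E)$ is $\Lambda$-Lipschitz. The corresponding history therefore belongs to $\mathcal S$.

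Iterating Lemma 5.2 gives $\liminf E\le E_-+\varepsilon<E_+-\varepsilon\le\limsup E$. ∎

### 5.6 Proof of the exact threshold

*Proof of Theorem 4.1.* Write $K:=K(\chi)$. Clearly 2 implies 3.

*1 implies 2.* By Theorem 4.4, it suffices to show that $\bar G(E)<1$ for each $E$. Here $K<\infty$ and $\bar G\le KG_0$. The claim is immediate if $K=1$ or $G_0(E)=0$.

Otherwise choose $l_1<l_m$ with $\chi(l_1)V(E,l_1)>0$. Then $V(E,\cdot)>0$ on $[l_1,l_m]$. Equality in $\bar G(E)\le KG_0(E)$ would force $\bar\chi=K\chi$ on that interval. By (3.2), $\chi$ would be nonincreasing there, so $\bar\chi(l_1)=\chi(l_1)>0$. This contradicts $K>1$. Hence $\bar G(E)<KG_0(E)\le1$.

*3 implies 1.* If $G<1$ and $GK>1$, Theorem 4.5 contradicts 3.

If $G\ge1$, choose a smooth, bounded, positive function $\Psi$ on $[0,\infty)$ with $0\le\Psi'\le1$ and $\Psi(E)=E$ on $[1,2]$. Take $p=1$, $\mu=u=0$ and $g(E,l)=\langle\chi,1\rangle/\Psi(E)$. This model is growth-limited, with $\Phi=\Psi$ and $G_0=\Psi'\le G$. It has a continuum of equilibria, which again contradicts 3. ∎

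*Proof of Corollary 4.2.* Put $N(l):=\int_{l_0}^l\nu$. The substitution

$$
\tilde x=e^Nx,\qquad \tilde\chi=e^{-N}\chi,\qquad \tilde\mu=\mu-\nu g
$$

is a bijection from the models with weight $\chi$ and $\mu\ge\nu g$ onto all models with weight $\tilde\chi$. It preserves $E$, $r$ and $\chi x_E$, and hence $G_0$. It also preserves $L^1$ convergence. Apply Theorem 4.1 to $\tilde\chi$. ∎

## 6 Conclusion

The local criterion of [1] extends to a global one exactly for uniform gain bounds with $G<1$ and $G\,K(\chi)\le1$. The loss from $1$ to $1/K(\chi)$ has a concrete cause. A change in the environment releases individuals that are almost absent from every frozen profile. As they grow, they can cause a total decrease in the output of up to $K(\chi)$ times their weight at release. The dissipation inequality shows that nothing worse can happen, and the cohort cycles come arbitrarily close to this factor.

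The threshold is a worst case over vital rates. Our examples use strongly size-dependent growth and intense harvesting, so a particular family, such as von Bertalanffy growth, may tolerate a larger gain. For a given model, the condition $\bar G<1$ of Theorem 4.4 can be much weaker than $K(\chi)G_0\le1$. We have shown that oscillation persists near the periodic orbit, but not that the orbit itself is asymptotically stable. Recruitment that depends on the population is not covered.

## Appendix A. Transport estimates

**Lemma A.1 (Balance and finite memory).** *Let $E$ be a continuous path. Let $z$ be the solution, obtained along characteristics, of*

$$
\partial_tz+\partial_l(gz)+cz=S,\qquad (gz)(t,l_0)=\pi(t),\qquad z(0,\cdot)=z_0,
$$

*where the data are Borel and bounded on bounded time intervals.*

*(a) For Lipschitz $\zeta$, the function $\langle\zeta,z\rangle$ is locally Lipschitz, and*

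$$
\frac d{dt}\langle\zeta,z\rangle=\zeta(l_0)\pi+\mathcal B[\zeta,z]+\langle\zeta,S\rangle\quad\text{a.e.}
$$

*(b) Suppose that $\pi=0$, that every characteristic exits within time $T_\sharp$, and that $\zeta\ge0$ is nonincreasing. Then for $t\ge T_\sharp$,*

$$
\langle\zeta,|z(t)|\rangle\le\int_{t-T_\sharp}^t\langle\zeta,|S(s)|\rangle\,ds.
$$

*Proof.* For $t\ge s$, put

$$
\psi(t;s,l):=\zeta(X(t;s,l))\exp\Big[-\int_s^tc\big(E(\sigma),X(\sigma;s,l)\big)\,d\sigma\Big]
$$

until the characteristic exits, and $\psi:=0$ afterwards. Change variables to the feet of the characteristics. The Jacobian cancels the factor $\exp(-\int\partial_lg)$ in the formula for $z$, which gives

$$
\langle\zeta,z(t)\rangle=\langle\psi(t;0,\cdot),z_0\rangle+\int_0^t\Big(\pi(s)\psi(t;s,l_0)+\langle\psi(t;s,\cdot),S(s)\rangle\Big)ds. \tag{A.1}
$$

Before exit, $\partial_t\psi$ is given by the formula for $\psi$ with $\zeta$ replaced by $g\zeta'-c\zeta$. At exit, $\psi$ jumps to zero. Parametrized by the exit time, these jumps sum to the outflow term of $\mathcal B$. The upper limit of integration gives the terms with $\pi$ and $S$. This proves (a).

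For (b), $|z|$ is at most the solution with data $|z_0|$ and $|S|$. Moreover $0\le\psi(t;s,l)\le\zeta(l)$, and $\psi=0$ almost everywhere when $t-s\ge T_\sharp$. The bound follows from (A.1). ∎

**Lemma A.2 (Continuous dependence).** *If initial data $x_{0,n}$ and $x_0$ satisfy Assumption 3.1 and $x_{0,n}\to x_0$ in $L^1$, then the closed-loop outputs satisfy $E_n\to E$ locally uniformly.*

*Proof.* Fix $T$. Mass balance bounds the $E_n$ uniformly on $[0,T]$. Let $\mathcal K(e)$ be the output of the linear problem with prescribed path $e$ and datum $x_0$. By (A.1),

$$
\|E_n-\mathcal K(E_n)\|_\infty\le\|\chi\|_\infty\|x_{0,n}-x_0\|_{L^1}\to0.
$$

The densities that define $\mathcal K(E_n)$ are uniformly bounded, so the functions $\mathcal K(E_n)$ are uniformly Lipschitz by Lemma A.1(a). Every subsequence of $(E_n)$ thus has a further subsequence that converges uniformly to some $e$. Dominated convergence in (A.1) gives $e=\mathcal K(e)$. Uniqueness of the closed-loop solution gives $e=E$. ∎

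## References

1. J. Yu, L. S. Wang, *Endogenous feedback in size-structured transport equations*, arXiv:2607.02877 (2026).
2. L. S. Wang, J. Yu, *Optimal harvesting of size-structured populations with environmental feedback and fixed recruitment flux*, arXiv:2607.03790 (2026).
3. M. E. Gurtin, R. C. MacCamy, *Non-linear age-dependent population dynamics*, Arch. Rational Mech. Anal. 54 (1974).
4. J. A. J. Metz, O. Diekmann (eds.), *The Dynamics of Physiologically Structured Populations*, Lecture Notes in Biomathematics 68, Springer (1986).
5. À. Calsina, J. Saldaña, *A model of physiologically structured population dynamics with a nonlinear individual growth rate*, J. Math. Biol. 33 (1995).
6. O. Diekmann, M. Gyllenberg, H. Huang, M. Kirkilionis, J. A. J. Metz, H. R. Thieme, *On the formulation and analysis of general deterministic structured population models. II. Nonlinear theory*, J. Math. Biol. 43 (2001).
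7. O. Diekmann, M. Gyllenberg, J. A. J. Metz, S. Nakaoka, A. M. de Roos, *Daphnia revisited: local stability and bifurcation theory for physiologically structured population models explained by way of an example*, J. Math. Biol. 61 (2010).
8. J. Z. Farkas, *Size-structured populations: immigration, (bi)stability and the net growth rate*, J. Appl. Math. Comput. 35 (2011).
9. R. E. Kalman, *Physical and mathematical mechanisms of instability in nonlinear automatic control systems*, Trans. ASME 79 (1957).
10. L. Markus, H. Yamabe, *Global stability criteria for differential systems*, Osaka Math. J. 12 (1960).
11. N. E. Barabanov, *On the Kalman problem*, Siberian Math. J. 29 (1988).
12. A. Cima, A. van den Essen, A. Gasull, E. Hubbers, F. Mañosas, *A polynomial counterexample to the Markus–Yamabe conjecture*, Adv. Math. 131 (1997).
13. N. V. Kuznetsov et al., *The birth of the global stability theory and the theory of hidden oscillations*, arXiv:2107.13889 (2021).
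14. G. Zames, *On the input-output stability of time-varying nonlinear feedback systems, Part I*, IEEE Trans. Automat. Control 11 (1966).
15. D. Angeli, E. D. Sontag, *Monotone control systems*, IEEE Trans. Automat. Control 48 (2003).
16. K. Pakdaman, B. Perthame, D. Salort, *Dynamics of a structured neuron population*, Nonlinearity 23 (2010).
17. J. Roughgarden, Y. Iwasa, C. Baxter, *Demographic theory for an open marine population with space-limited recruitment*, Ecology 66 (1985).
18. A. M. de Roos, L. Persson, *Competition in size-structured populations: mechanisms inducing cohort formation and population cycles*, Theor. Popul. Biol. 63 (2003).
19. P. Michel, S. Mischler, B. Perthame, *General relative entropy inequality: an illustration on growth models*, J. Math. Pures Appl. 84 (2005).
20. J. Glimm, *Solutions in the large for nonlinear hyperbolic systems of equations*, Comm. Pure Appl. Math. 18 (1965).
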